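# Least-Squares versus $H_\infty$ Popularity Prediction: A Sharp Factor $2d$ and a Near-Optimal Target-Free Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge node that predicts content popularity from a linear model can use least squares (ridge regression or the Kalman filter) or an $H_\infty$ filter. The latter is optimal against worst-case noise, but it must be given a threshold and a *target*, that is, the error directions that matter in each time slot. This paper determines what is lost without them. For every finite-horizon, time-varying linear model with a $d$-dimensional state, and for every target, the worst-case gain of the Kalman filter is at most $2d$ times the optimal $H_\infty$ gain with the same noise weights. The constant $2d$ cannot be improved. For a constant state and the total parameter error, the sharp factor is $2$ in every dimension. When the model matrices are known in advance and the transitions are invertible, we further construct one linear filter that is within $O(\sqrt{d\ln(2d)})$ of optimal for all targets simultaneously. No estimator, linear or not, can guarantee a factor below $\sqrt d$. The least-squares bounds hold pathwise and yield regret guarantees for adaptive caching under arbitrary noise.

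## I. Introduction

Caching at the network edge is useful only if the cached contents are requested, so an edge node (EN) must forecast local demand. Yang *et al.* [1] model the demand for a file as a noisy linear function of its attributes, with an unknown feature vector for each location. They estimate this vector by ridge regression when the noise has zero mean, and by an $H_\infty$ filter with a dynamically adjusted threshold when it does not.

This division of labor is standard, but the robust option needs information that least squares does not. Its smallest feasible threshold depends on attributes that have not yet arrived. The filter also changes with the linear function of the state that is to be estimated, which we call the *target*. In caching, the relevant target is the attribute difference between the best cache and the chosen one, and the EN does not know it.

Two questions follow. How much worst-case accuracy can least squares lose against the best $H_\infty$ filter chosen in hindsight? And is least squares the best that can be done without knowing the target? We answer both for time-varying state-space models, which include the constant feature vector of [1] and the drifting one suggested there. The contributions are as follows.

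- We prove that the Kalman filter is within a factor $2d$ of $H_\infty$-optimal for every model with $d$ states, every target and every horizon. The constant is sharp, already for ridge regression with scalar measurements and a scalar target.
- For the criterion of [1], namely a constant state and the total parameter error, we prove that the sharp factor is $2$. Greedy caching with ridge regression therefore obeys an $H_\infty$ regret bound, up to this factor, with the best threshold in hindsight.
- We determine the best factor for a target-free estimator up to $O(\sqrt{\ln(2d)})$. For models known in advance, with invertible transitions, a linear filter with $2d$ states attains $O(\sqrt{d\ln(2d)})$, and no estimator can guarantee less than $\sqrt d$.

Section II reviews earlier work, and Section III formulates the problem. Section IV analyzes least squares, and Section V develops the target-free filter. Section VI gives the worst-case instances and discusses limitations. Section VII concludes. The remaining proofs are in the appendices.

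## II. Related Work

The theory of $H_\infty$ estimation is developed in [2]. Its optimal value is an instance of Arveson's distance formula [3], which follows in finite dimensions from Parrott's theorem [4]. Mixed designs [5] and regret-optimal filters [6] seek a compromise between average and worst-case performance. They are built for a specified target.

The closest result on the robustness of least squares is due to Hassibi and Kailath [7]. They bound its $H_\infty$ norm when the target is the noiseless measurement itself, obtaining the constant $2$ for filtered errors. Here the target is arbitrary, and the comparison is with the optimum for the same instance.

For time-invariant systems, Enns [8] and Glover [9] bound the $H_\infty$ norm by twice the sum of the Hankel singular values. An $O(d)$ comparison for steady-state filters can be deduced from that bound. Our example for sharpness adapts the familiar extremal system with widely separated poles. The time-varying versions of the bound [10], [11] require monotone singular values or deteriorate as these oscillate. For a constant scalar state, our factor $2$ is the weighted Hardy inequality [12], and the proof of Theorem 2 adapts its usual Cauchy–Schwarz argument.

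To our knowledge, neither the horizon-free factor $2d$ for general time-varying models nor the best factor for target-free estimation has been obtained before. The square root in the latter was suggested by the Kadec–Snobar bound on projection constants [13]. That bound does not give our result, because the dimension of the space of targets grows with the horizon.

## III. System Model and Problem Formulation

### A. Network Model

Consider one EN over slots $t=1,\dots,T$. File $f$ has an attribute vector $x_{f,t}\in\mathbb R^d$ with $\|x_{f,t}\|\le\eta$. Its noiseless demand is $x_{f,t}^\top\theta_t$, where $\theta_t$ is the location feature vector. The EN caches a set $\mathcal F_t$ of $c$ files and observes their demands $y_t$. Their attributes form the rows of a matrix $X_t$.

### B. Content Popularity Model

The feature vector and the observations obey

$$\theta_1=\Sigma_1^{1/2}v_0,\qquad \theta_{t+1}=A_t\theta_t+Q_t^{1/2}v_t,\qquad y_t=X_t\theta_t+w_t, \tag{1}$$

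where $\Sigma_1\succ0$ and $Q_t\succeq0$. The *disturbance* $\omega$ stacks all $v_t$ and $w_t$, and it is arbitrary. The *model* is the collection $(\Sigma_1,A_t,Q_t,X_t)$. Except in Corollary 1, the $X_t$ may be any matrices with $d$ columns. The model is *static* if $A_t=I$ and $Q_t=0$ for all $t$. We write $\|z\|_V^2=z^\top Vz$.

### C. Problem Formulation

An estimator $\hat\theta$ produces $\hat\theta_t$ as an arbitrary function of $y_{<t}=(y_1,\dots,y_{t-1})$, and it may depend on the model. A target is a sequence $L=(L_1,\dots,L_T)$ of matrices with $d$ columns. Define the gain and its optimum by

$$\psi(\hat\theta,L)=\inf\Big\{\psi\ge0:\ \sum_{t=1}^T\|L_t(\theta_t-\hat\theta_t)\|^2\le\psi^2\|\omega\|^2\ \text{ for all }\omega\Big\},\qquad \psi^*(L)=\inf_{\hat\theta}\psi(\hat\theta,L).$$

The estimator attaining $\psi^*(L)$ may use the whole model and the whole target. The criterion of [1] is the static case with $L_t=I$.

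Let $\mathcal N_t$ be the subspace of disturbances for which $y_{<t}=0$. The following characterization is classical [3], [4].

**Lemma 1.** *For every model and target,*

$$\psi^*(L)^2=\max_{t\le T}\ \max_{\omega\in\mathcal N_t,\ \|\omega\|\le1}\ \sum_{s\le t}\|L_s\theta_s\|^2. \tag{2}$$

Appendix A recalls the proof. Its construction uses the model and the target only up to the current slot. With unlimited memory, therefore, ignorance of the final threshold costs nothing, provided that each $L_t$ is revealed in time. Our problem is to find one estimator for which $\psi(\hat\theta,L)/\psi^*(L)$ is small for *all* $L$.

## IV. Least-Squares Popularity Prediction and Edge Caching

### A. Location Feature Vector Estimation

The Kalman predictor starts from $\bar\theta_1=0$. With $\Omega_t=I+X_t\Sigma_tX_t^\top$, it updates

$$\bar\theta_{t+1}=A_t\big[\bar\theta_t+\Sigma_tX_t^\top\Omega_t^{-1}(y_t-X_t\bar\theta_t)\big],\qquad \Sigma_{t+1}=A_t\big[\Sigma_t-\Sigma_tX_t^\top\Omega_t^{-1}X_t\Sigma_t\big]A_t^\top+Q_t .$$

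It uses no threshold, no target and no future attributes. In the static case it is ridge regression, with $\Sigma_t^{-1}=\Sigma_1^{-1}+\sum_{s<t}X_s^\top X_s$. The least energy in $\mathcal N_t$ that produces a given static $\theta$ is $\theta^\top\Sigma_t^{-1}\theta$, so (2) becomes

$$\psi^*(L)^2=\max_{t\le T}\ \lambda_{\max}\Big(\Sigma_t\sum_{s\le t}L_s^\top L_s\Big). \tag{3}$$

We will use the innovations form of the error, which is derived in Appendix B.

**Lemma 2.** *Suppose that every $A_t$ is invertible. There are a linear map $\omega\mapsto\nu=(\nu_1,\dots,\nu_T)$ with orthonormal rows, invertible matrices $J_t$, and matrices $K_t$, all determined by the model, with the following properties. For $t\le T$, the vectors $\nu_{<t}$ and $y_{<t}$ are linear functions of each other, and*

$$\theta_t-\bar\theta_t=J_t\sum_{s\ge t}K_s\nu_s+n_t,\qquad P_t:=\sum_{s\ge t}K_sK_s^\top\succ0. \tag{4}$$

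*For every target, the remainders $n_t$ and the matrices $P_t$ satisfy*

$$\sum_t\|L_tn_t\|^2\le\psi^*(L)^2\|\omega\|^2,\qquad \sum_{s\le t}J_s^\top L_s^\top L_sJ_s\preceq\psi^*(L)^2P_t^{-1}. \tag{5}$$

*In the static case, $J_t=I$, $n_t=0$ and $P_t=\Sigma_t$.*

### B. Worst-Case Gain

**Theorem 1.** *For every model (1), every horizon and every target,*

$$\psi(\bar\theta,L)\le 2d\,\psi^*(L).$$

*For each $d$, the constant $2d$ is the smallest possible, even for static models in which every $X_t$ and $L_t$ has one row.*

The upper bound is proved in Appendix C, and sharpness in Section VI-A. The proof runs the $H_\infty$ recursion alongside the Kalman recursion, as a device of the analysis only. Let $V$ be the Kalman information matrix, and let $B$ be the amount by which the $H_\infty$ information matrix falls short of it. We measure the Kalman error with the matrix $V-G/(2d)$, where $G$ is the geometric mean of $V$ and $B$. The dimension enters through the next lemma, also proved in Appendix C.

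**Lemma 3.** *Let $0\prec B\preceq V$ be differentiable, nondecreasing paths of $d\times d$ matrices, and let $G=V^{1/2}(V^{-1/2}BV^{-1/2})^{1/2}V^{1/2}$. Then*

$$2d\,\dot G\succeq\dot B+GV^{-1}\dot VV^{-1}G.$$

For the criterion of [1], the dimension disappears.

**Theorem 2.** *For every static model and the target $L_t=I$, ridge regression satisfies*

$$\psi(\bar\theta,I)\le2\,\psi^*(I),\qquad\text{where}\quad\psi^*(I)^2=\max_{t\le T}\ t\,\lambda_{\max}(\Sigma_t).$$

*The constant $2$ is the smallest possible in every dimension.*

The proof is in Appendix D.

### C. Regret Analysis

Let the EN cache the $c$ files with the largest $x_{f,t}^\top\bar\theta_t$. Let $\mathcal F_t^*$ consist of the $c$ files with the largest noiseless demand, and put

$$\ell_t=\sum_{f\in\mathcal F_t^*}x_{f,t}-\sum_{f\in\mathcal F_t}x_{f,t},\qquad R(T)=\frac1T\sum_t\ell_t^\top\theta_t.$$

If all files share the same noise in each slot, as in the model of [1], then $R(T)$ is also the regret in realized hits.

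**Corollary 1.** *On every realization,*

$$R(T)\le 2d\,\psi^*(\ell^\top)\frac{\|\omega\|}{\sqrt T}.$$

*In the static case, also $R(T)\le4c\eta\,\psi^*(I)\|\omega\|/\sqrt T$. Here $\psi^*$ is evaluated on the realized $X_t$ and $\ell_t$.*

*Proof.* The caching rule gives $\ell_t^\top\bar\theta_t\le0$, so $\ell_t^\top\theta_t\le\ell_t^\top(\theta_t-\bar\theta_t)$. Theorems 1 and 2 are deterministic inequalities, valid for every model, target and disturbance. They therefore apply to the realized ones, however these depend on each other. Finish with Cauchy–Schwarz and $\|\ell_t\|\le2c\eta$. ∎

The second bound is twice what the argument of [1] gives for an ideally tuned $H_\infty$ filter on the same measurements.

## V. Robust Prediction Without a Target

The factor $2d$ arises when one disturbance excites $d$ time scales and the resulting errors add up. We prevent this by letting the estimate lag behind the Kalman estimate. Throughout this section the model is known in advance and every $A_t$ is invertible.

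### A. Designing the Lag

Take $P_t$ from Lemma 2. Let $\mathcal R$ be the set of sequences $R_t=\mathbb E[p_tp_t^\top]$, where $p_0=0,p_1,\dots,p_T$ are random vectors such that

$$\mathbb E\big[(p_t-p_s)(p_t-p_s)^\top\big]\preceq(\mu_t-\mu_s)P_t^{-1}\qquad(0\le s<t\le T) \tag{6}$$

for some numbers $0=\mu_0\le\mu_1\le\dots\le\mu_T=1$. These constraints are linear in $\mu$ and in the joint second-moment matrix of the $p_t$. The following is therefore a semidefinite program, of size polynomial in $d$ and $T$:

$$\Lambda^*=\max\ \sum_{t=1}^T\operatorname{tr}\big(P_t(\Gamma_t-\Gamma_{t-1})\big)\quad\text{subject to}\quad R\in\mathcal R,\quad 0=\Gamma_0\preceq\Gamma_1\preceq\dots\preceq\Gamma_T,\quad\Gamma_t\preceq R_t. \tag{7}$$

The main technical step is that its value is nearly linear in $d$, whatever the horizon and the conditioning.

**Lemma 4.** *There is an absolute constant $C$ such that $\Lambda^*\le Cd\ln(2d)$ for all $d\times d$ matrices $P_1\succeq\dots\succeq P_T\succ0$.*

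The proof is in Appendix E.

### B. The Lagged Kalman Filter

> **Algorithm 1: Lagged Kalman Filter (LKF)**
>
> **Input:** the model.
>
> 1. Solve (7). Let $D_t$ be twice an optimal Lagrange multiplier of the constraint $\Gamma_t\preceq R_t$.
> 2. Set $S_t=\sum_{s\ge t}D_s-P_t$ for $t\le T$. Set $S_{T+1}=0$ and $\delta_1=0$.
> 3. In slot $t$, output $\hat\theta_t=\bar\theta_t-J_t\delta_t$.
> 4. If $t<T$, observe $y_t$, form $\nu_t=\Omega_t^{-1/2}(y_t-X_t\bar\theta_t)$, update $\bar\theta$, and set
> $$\delta_{t+1}=S_{t+1}(S_{t+1}+D_t)^{-1}(\delta_t+K_t\nu_t).$$

The vector $\delta_t$ holds the Kalman corrections that have not yet been applied, and the matrices $D_t$ decide when they are released. The filter is linear, and its state $(\bar\theta_t,\delta_t)$ has dimension $2d$.

### C. Gain Analysis

**Theorem 3.** *There is an absolute constant $C'$ such that, for every model (1) with invertible $A_t$, the LKF satisfies*

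$$\psi(\hat\theta,L)\le C'\sqrt{d\ln(2d)}\ \psi^*(L)\qquad\text{for all targets }L\text{ simultaneously.}$$

The proof is in Appendix F. The bound is optimal apart from the logarithm.

**Theorem 4.** *For every $d$ and $\varepsilon>0$ there is a static model with the following property. For every estimator $\hat\theta$, possibly nonlinear and designed for that model, some nonzero one-row target satisfies $\psi(\hat\theta,L)\ge(\sqrt d-\varepsilon)\psi^*(L)$.*

The model is constructed in Section VI-B.

## VI. Worst-Case Instances and Discussions

Both constructions use two observations. First, any nonincreasing sequence $\Sigma_t\succ0$ comes from a static model, by taking $X_t^\top X_t=\Sigma_{t+1}^{-1}-\Sigma_t^{-1}$. Second, by Lemma 2, any $\nu$ is produced by a disturbance with $\|\omega\|=\|\nu\|$.

### A. Sharpness of the Factor $2d$

For small $\delta>0$, let $\alpha_i=1-\delta^i$ for $i=1,\dots,d$. Put

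$$k_s=(\alpha_i^s)_{i\le d},\qquad \Sigma_t=\sum_{s=t}^\infty k_sk_s^\top,\qquad L_t^\top=\big((1-\alpha_i^2)\alpha_i^{-t}\big)_{i\le d}.$$

The $\alpha_i$ are distinct, so $\Sigma_t\succ0$. The decrements have rank one, so each $X_t$ can have one row, with its sign chosen to give $K_t=k_t$ for $t<T$.

By (3), $\psi^*(L)$ is the largest norm of a matrix $(L_rk_s)_{r\le t\le s}$. After reversing its rows, each such matrix is a submatrix of $\sum_iu_iu_i^\top$, where $u_i=\sqrt{1-\alpha_i^2}\,(\alpha_i^n)_{n\ge0}$. These are unit vectors, and for $i\ne j$,

$$\langle u_i,u_j\rangle=\frac{\sqrt{(1-\alpha_i^2)(1-\alpha_j^2)}}{1-\alpha_i\alpha_j}\longrightarrow0\qquad(\delta\to0).$$

Hence $\psi^*(L)\le1+o(1)$, uniformly in $T$.

Now take $\nu_s=1$ for $s<T$ and $\nu_T=0$. By (4),

$$L_t(\theta_t-\bar\theta_t)=\sum_i(1+\alpha_i)(1-\alpha_i^{T-t}).$$

Thus $\liminf_{T\to\infty}\psi(\bar\theta,L)\ge\sum_i(1+\alpha_i)$, which tends to $2d$ as $\delta\to0$. ∎

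### B. Proof of Theorem 4

Let $b$ be a large integer and $T=b^d$. For each coordinate $j\le d$, divide time into epochs of length $b^j$. Let $\Sigma_t$ be diagonal with $(\Sigma_t)_{jj}=b^{-\lceil t/b^j\rceil}$, and take $X_t$ diagonal and nonnegative. Then $K_t$ is diagonal. Its entry $(K_t)_{jj}$ vanishes unless $t$ ends an epoch of $j$, in which case it is at least $\sqrt{(1-1/b)(\Sigma_t)_{jj}}$.

Assign an independent uniform sign to every epoch of every coordinate. Let $\epsilon_j(t)$ be the sign of the epoch of $j$ containing $t$. Set $\nu_{t,j}=\epsilon_j(t)b^{j/2}$ at the ends of epochs and $\nu_{t,j}=0$ elsewhere, so that $\|\nu\|^2=dT$. Choose the target

$$L_{t,j}=\epsilon_j(t)\,b^{-j/2}(\Sigma_t)_{jj}^{-1/2}.$$

The vector $\bar\theta_t-\hat\theta_t$ is a function of $\nu_{<t}$, so it is independent of the current signs. By (4),

$$\mathbb E\,[L_t(\theta_t-\hat\theta_t)]\ge d\sqrt{1-1/b}.$$

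Sum over $t$, fix signs that attain at least the mean, and apply Cauchy–Schwarz. This gives $\sum_t|L_t(\theta_t-\hat\theta_t)|^2\ge Td^2(1-1/b)$, so $\psi(\hat\theta,L)^2\ge d(1-1/b)$.

By (3), $\psi^*(L)^2$ is the maximum over $t$ of the norm of the Gram matrix of the vectors $u_j=\big(L_{s,j}(\Sigma_t)_{jj}^{1/2}\big)_{s\le t}$. The entries of $u_j$ lying $k$ epochs before $t$ have magnitude $b^{-(j+k)/2}$. Therefore, for any signs and $i<j$,

$$\|u_j\|^2\le\frac1{1-1/b},\qquad|\langle u_i,u_j\rangle|\le\|u_i\|_1\|u_j\|_\infty\le\frac{b^{(i-j)/2}}{1-b^{-1/2}}.$$

Hence $\psi^*(L)\le1+o(1)$ as $b\to\infty$. ∎

### C. Discussions

*1) Short horizons.* Both constructions use very long horizons, and this is necessary. The block matrix $(L_tJ_tK_s)_{t\le s}$ splits into its diagonal and $\lceil\log_2T\rceil$ dyadic layers. Each is a direct sum of rectangles of norm at most $\psi^*(L)$, by (5). Thus, for invertible $A_t$, one also has $\psi(\bar\theta,L)\le(2+\lceil\log_2T\rceil)\psi^*(L)$. Theorems 1, 3 and 4 describe what holds uniformly over all horizons.

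*2) Adaptive attributes.* Theorems 1 and 2 apply when the cached files depend on past demand. Theorem 3 needs the matrices $X_t$ in advance, as with a fixed measurement schedule. We do not know whether a factor near $\sqrt d$ is attainable when they are revealed online.

*3) Exploration.* Corollary 1 compares filters on the same measurements. If the cached files reveal little about a relevant direction, then $\psi^*$ is itself large. The corollary makes no claim about policies that would have collected other measurements.

## VII. Conclusion

We have quantified the worst-case cost of predicting without an $H_\infty$ target or threshold. Least squares loses a factor of exactly $2d$ in general, and exactly $2$ for the total error in a static feature vector. For models known in advance with invertible transitions, the best target-free factor lies between $\sqrt d$ and $O(\sqrt{d\ln(2d)})$. Closing this logarithmic gap and designing the lag online remain open.

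## Appendix A: Proof of Lemma 1

An estimator with finite gain must output $L_s\hat\theta_s=0$ on zero observations, as the case $\omega=0$ shows. On $\mathcal N_t$, its first $t$ errors are therefore $L_s\theta_s$. This proves the lower bound.

Parrott's theorem [4] states that

$$\min_Z\left\|\begin{pmatrix}E&F\\Z&H\end{pmatrix}\right\|=\max\left\{\|(E\ \ F)\|,\ \left\|\begin{pmatrix}F\\H\end{pmatrix}\right\|\right\}.$$

Suppose that linear estimates have been chosen before slot $t$. Write the map from $\omega$ to the first $t$ errors in this block form. Its columns are split as $\mathcal N_t^\perp\oplus\mathcal N_t$, and its last block row is the new error. The block $Z$ is free, because $y_{<t}$ determines the component of $\omega$ in $\mathcal N_t^\perp$. The squared norm of the second block column is the $t$-th term of (2). Choose $Z$ optimally and proceed by induction. Finally, project each estimate of $L_t\theta_t$ onto the range of $L_t$, which does not increase the error. ∎

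## Appendix B: Proof of Lemma 2

Let $e_t=\theta_t-\bar\theta_t$. For $t<T$, put $C_t=\Omega_t^{-1/2}X_t$ and $\nu_t=\Omega_t^{-1/2}(y_t-X_t\bar\theta_t)$. Put $C_T=\Sigma_T^{-1/2}$ and $\nu_T=C_Te_T$. The map from $y_{<t}$ to $\nu_{<t}$ is block triangular and invertible.

To compute inner products of these linear maps, let $\omega$ be standard Gaussian. By the usual properties of the Kalman filter, $\nu$ is then standard Gaussian, and $e_t$ has covariance $\Sigma_t$ and is independent of $\nu_{<t}$. In particular, $\omega\mapsto\nu$ has orthonormal rows.

Define invertible matrices by $\Phi_1=\Sigma_1$ and $\Phi_{t+1}=A_t(I+\Sigma_tX_t^\top X_t)^{-1}\Phi_t$. For $s\ge t$, the vector $\nu_s$ is $C_s\Phi_s\Phi_t^{-1}e_t$ plus terms independent of $e_t$. Hence

$$\mathbb E[e_t\nu_s^\top]=J_tK_s,\qquad J_t=\Sigma_t\Phi_t^{-\top},\qquad K_s=\Phi_s^\top C_s^\top.$$

This gives (4), where $n_t$ is the value of $e_t$ at the orthogonal projection of $\omega$ onto $\{\nu=0\}$. Since $K_T$ is invertible, $P_t\succ0$.

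The subspace $\{\nu=0\}$ lies in $\mathcal N_T$, where $e_t=\theta_t$. Lemma 1 therefore gives the first part of (5). For the second, take $\omega$ orthogonal to $\{\nu=0\}$ with $\nu_{<t}=0$. Then $\omega\in\mathcal N_t$, and $\theta_s=J_sm$ for all $s\le t$, where $m=\sum_{r\ge t}K_r\nu_r$. Every $m\in\mathbb R^d$ arises in this way with $\|\omega\|^2=m^\top P_t^{-1}m$. Apply Lemma 1 again.

In the static case $\Phi_t=\Sigma_t$, so $J_t=I$. Moreover $K_tK_t^\top=\Sigma_t-\Sigma_{t+1}$ for $t<T$, and $K_T=\Sigma_T^{1/2}$. Finally, $\nu=0$ forces $\theta_T=0$, so $n_t=0$. ∎

## Appendix C: Proofs of Lemma 3 and Theorem 1

*Proof of Lemma 3.* Differentiating $GV^{-1}G=B$ gives

$$\dot GV^{-1}G+GV^{-1}\dot G=U:=\dot B+GV^{-1}\dot VV^{-1}G\succeq0.$$

The geometric mean commutes with congruences. We may therefore assume $V=I$ at the instant considered, so that $0\prec G\preceq I$. For $\varepsilon>0$, the equation $ZG+GZ=U+\varepsilon I$ has the unique solution

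$$Z=\int_0^\infty e^{-sG}(U+\varepsilon I)e^{-sG}\,ds\succ0.$$

Multiply the equation by $Z^{-1}$ and take traces:

$$\operatorname{tr}\big(Z^{-1}(U+\varepsilon I)\big)=2\operatorname{tr}G\le2d.$$

The norm of a positive semidefinite matrix is at most its trace, so $U+\varepsilon I\preceq2dZ$. As $\varepsilon\to0$, we have $Z\to\dot G$. ∎

Here and in Appendix F we use the following inequality, valid for $S\succ0$:

$$\|e+Kv\|^2_{(S+KK^\top)^{-1}}\le\|e\|^2_{S^{-1}}+\|v\|^2. \tag{8}$$

It holds because $(S+KK^\top)^{-1/2}\,(S^{1/2}\ \ K)$ has orthonormal rows.

*Proof of the upper bound in Theorem 1.* The Kalman error map is continuous in the $A_t$. So is (2), since $\mathcal N_t$ is parametrized continuously by setting $w_s=-X_s\theta_s$ for $s<t$. We may thus assume that every $A_t$ is invertible. By scaling $L$, it suffices to show that $\psi^*(L)<1$ implies $\psi(\bar\theta,L)\le2d$.

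Fix $0<\varepsilon<1-\psi^*(L)^2$, and define $\Pi_t$ by

$$\theta^\top\Pi_t\theta=\min\Big\{\|\omega\|^2-\varepsilon\|v_0\|^2-\sum_{s<t}\|L_s\theta_s\|^2:\ \omega\in\mathcal N_t,\ \theta_t=\theta\Big\}.$$

By Lemma 1, the objective is positive definite on $\mathcal N_t$, even after subtracting $\|L_t\theta_t\|^2$. Hence $\Pi_t\succ L_t^\top L_t$. Dynamic programming gives

$$\Pi_1=(1-\varepsilon)\Sigma_1^{-1},\qquad\Pi_{t+1}^{-1}=A_t(\Pi_t-L_t^\top L_t+X_t^\top X_t)^{-1}A_t^\top+Q_t.$$

The matrix $V_t=\Sigma_t^{-1}$ obeys the same recursion without $L_t$.

Put $B=V-\Pi$, and let $G$ be as in Lemma 3. For the Kalman error $e$, define

$$W=V-\frac{G}{2d},\qquad\mathcal E=e^\top We.$$

Initially $0\prec B\prec V$, and each step below preserves this. Thus $0\prec G\prec V$ and $W\succ0$ throughout. At the start, $\mathcal E\le\|v_0\|^2$. We split slot $t$ into three steps and omit its index.

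*Target step.* Here $V$ and $e$ are fixed, and $B$ increases linearly by $L^\top L$. By Lemma 3, $G$ increases by at least $L^\top L/(2d)$. Hence $\mathcal E$ decreases by at least $\|Le\|^2/(4d^2)$.

*Measurement step.* Here $B$ is fixed. For $\sigma\in[0,1]$, let

$$V(\sigma)=V(0)+\sigma X^\top X,\qquad e(\sigma)=V(\sigma)^{-1}\big(V(0)e(0)-\sigma X^\top w\big).$$

At $\sigma=1$ this is the Kalman measurement update. With $r=Xe+w$ and $a=XV^{-1}Ge$, we have $\dot e=-V^{-1}X^\top r$. Direct differentiation and Lemma 3 give

$$\frac d{d\sigma}\,e^\top Ve=\|w\|^2-\|r\|^2,\qquad\frac d{d\sigma}\,e^\top Ge\ge\frac{\|a\|^2}{2d}-2a^\top r\ge-2d\|r\|^2.$$

So $\mathcal E$ increases by at most $\|w\|^2$.

*Transition step.* Multiplication by $A$ is a change of coordinates and leaves $\mathcal E$ unchanged. Next, $Q$ is added to both $\Sigma=V^{-1}$ and $\Pi^{-1}$, so $\Delta=\Pi^{-1}-\Sigma\succ0$ stays fixed. Simultaneous diagonalization shows that

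$$W^{-1}=\Sigma+\Sigma^{1/2}g\big(\Sigma^{-1/2}\Delta\Sigma^{-1/2}\big)\Sigma^{1/2},\qquad g(z)=\Big(1-\frac1{2d}\sqrt{\frac z{1+z}}\Big)^{-1}-1.$$

The function $g$ is nonnegative and operator monotone on $[0,\infty)$, being a composition of operator monotone functions. For every such $g$, the Kubo–Ando theorem [14] states that the second term is nondecreasing in $\Sigma$. Hence $W^{-1}$ increases by at least $Q$. The error increases by $Q^{1/2}v$, so by (8), $\mathcal E$ increases by at most $\|v\|^2$.

Sum these inequalities up to the target step of slot $T$. Since $\mathcal E\ge0$, we obtain $\sum_t\|L_te_t\|^2\le4d^2\|\omega\|^2$. ∎

## Appendix D: Proof of Theorem 2

Write $\psi^*=\psi^*(I)$. By (3), $\Sigma_t\preceq(\psi^{*2}/t)I$. Summation by parts gives

$$\sum_{s\ge t}\sqrt s\,K_sK_s^\top=\sqrt t\,\Sigma_t+\sum_{s>t}(\sqrt s-\sqrt{s-1})\Sigma_s\preceq\frac{2\psi^{*2}}{\sqrt t}I,$$

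because $(\sqrt s-\sqrt{s-1})/s\le(s-1)^{-1/2}-s^{-1/2}$. By (4) and Cauchy–Schwarz,

$$\sum_t\|\theta_t-\bar\theta_t\|^2\le\sum_t\frac{2\psi^{*2}}{\sqrt t}\sum_{s\ge t}\frac{\|\nu_s\|^2}{\sqrt s}\le4\psi^{*2}\|\nu\|^2\le4\psi^{*2}\|\omega\|^2.$$

For sharpness, take $\Sigma_1=X_t=I$. Then $\psi^*=1$, and the error is $(v_0-w_1-\dots-w_{t-1})/t$. The norm of this averaging operator tends to $2$, the best constant in Hardy's inequality [15]. ∎

## Appendix E: Proof of Lemma 4

Fix a feasible point of (7), with objective value $\Lambda$. Put $V_t=P_t^{-1}$ and $V_0=0$. Reset $\mu_0=-1$, which preserves (6). All implied constants are absolute.

We assign an age to each direction and bound the total contribution of each of the $d$ ages. Interactions between comparable ages cost a logarithm. Interactions between distant ages are absorbed into $\Lambda$ itself, using the monotonicity of $\Gamma$.

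**Step 1: the age matrix.** Define

$$Y_t=\sum_{s\le t}(\mu_t-\mu_{s-1})^2(V_s-V_{s-1})\succ0.$$

We claim that, for every $z$,

$$z^\top\Gamma_tz\le z^\top R_tz\le36\,\|z\|_{V_t}\|z\|_{Y_t}. \tag{9}$$

Normalize $\|z\|_{V_t}=1$, and put $h=\|z\|_{Y_t}$ and $a_s=\mu_t-\mu_{s-1}$. The $a_s$ are nonincreasing, so $a_s^2V_s\preceq Y_t$. Split $\{1,\dots,t\}$ into the intervals $\{a_s\le h\}$ and $\{2^{j-1}h<a_s\le2^jh\}$ for $j\ge1$.

By (6), the increment of $z^\top p$ over the first interval has $L^2$ norm at most $\sqrt h$. Over the $j$-th of the others, the norm is at most $\sqrt{2^jh}\cdot2^{1-j}$. These bounds sum to less than $6\sqrt h$, which proves (9).

**Step 2: interpolation.** Join $(V_t,Y_t)$ to $(V_{t+1},Y_{t+1})$ by a nondecreasing path with parameter $\sigma$, consisting of two kinds of segments.

- First keep $Y$ fixed, and raise $V$ to $V_{t+1}$ along finitely many linear segments with $\dot V=xx^\top$.
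- Then keep $V$ fixed, set $x=0$, and let $Y=\sum_{s\le t+1}(\mu-\mu_{s-1})^2(V_s-V_{s-1})$ as $\mu$ moves linearly from $\mu_t$ to $\mu_{t+1}$.

Let $\Gamma(\sigma)$ be the right-continuous step function that becomes $\Gamma_t$ at the parameter value assigned to $(V_t,Y_t)$. Then (9) holds for $\Gamma$ along the whole path.

By Rellich's theorem [16], a real-analytic one-parameter family of symmetric matrices has analytic eigenvalues and orthonormal eigenvectors. Apply it to $V^{-1/2}YV^{-1/2}$ on each segment. We obtain vectors $\xi_i$ and ages $\tau_i>0$ with

$$\xi_i^\top V\xi_j=\mathbf 1_{\{i=j\}},\qquad Y\xi_i=\tau_i^2V\xi_i,\qquad 2\tau_i\dot\tau_i=\xi_i^\top(\dot Y-\tau_i^2\dot V)\xi_i.$$

Label them so that each $\tau_i$ is continuous across segments. Put $u_i=\xi_i^\top x$.

On segments of the first kind, $\dot\tau_i=-\tau_iu_i^2/2$. On those of the second kind, Cauchy–Schwarz gives $\xi_i^\top\dot Y\xi_i\le2\tau_i\dot\mu$, so $0\le\dot\tau_i\le\dot\mu$. Initially $\tau_i=1+\mu_1$. It follows that

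$$\tau_i\le2,\qquad\int|\dot\tau_i|\,d\sigma\le3,\qquad\int\tau_iu_i^2\,d\sigma\le4. \tag{10}$$

Let $q=V^{-1}x=\sum_iu_i\xi_i$. The derivative of $V^{-1}$ is $-qq^\top$. Summation by parts, together with $\xi_i^\top\Gamma\xi_i\le36\tau_i$, gives

$$\Lambda=\operatorname{tr}(P_T\Gamma_T)+\int q^\top\Gamma q\,d\sigma\le72d+\int q^\top\Gamma q\,d\sigma. \tag{11}$$

**Step 3: blocks and levels.** Set $\varepsilon=1/(6d)$ and $M=2d^3$. Separately for each $i$, cut the path into consecutive blocks on which $\ln\tau_i$ has total variation $\varepsilon^2$, the last block possibly having less. Let $\tau_I$ be the value of $\tau_i$ at the start of block $I$. On $I$ we have $\tau_I/2\le\tau_i\le2\tau_I$, so a complete block contributes at least $\varepsilon^2\tau_I/2$ to the variation of $\tau_i$. Consequently,

$$\int_Iu_i^2\,d\sigma\le2\varepsilon^2,\qquad\sum_{I\text{ a block of }i}\tau_I\le\frac8{\varepsilon^2}. \tag{12}$$

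During $I$, give index $i$ the level $n_i=\lfloor\log_2\tau_I\rfloor$. Thus $2^{n_i-1}\le\tau_i\le2^{n_i+2}$. For $n\in\mathbb Z$, define

$$q_n=\sum_{i:\,n_i=n}u_i\xi_i,\qquad h_n=\frac{2^n}M,\qquad E_n=\Big(V+\frac Y{h_n^2}\Big)^{-1}=\sum_l\frac{\xi_l\xi_l^\top}{1+\tau_l^2/h_n^2}.$$

With $z_n=q_n+2\sum_{m<n}q_m-2E_nx$, we have the identity

$$q^\top\Gamma q=\sum_nq_n^\top\Gamma z_n+2\sum_iu_i\,\xi_i^\top\Gamma E_{n_i}x. \tag{13}$$

**Step 4: comparable ages.** By (9), a vector $z$ in the span of the eigenvectors of level $m$ satisfies $\|z\|_\Gamma\le12\cdot2^{m/2}\|z\|_V$.

Consider the coefficient of $u_l\xi_l$ in $z_n$, where $l$ has level $m$. Its magnitude is at most $2\min\{1,\tau_l^2/h_n^2\}$ if $m<n$, at most $1$ if $m=n$, and at most $2\min\{1,h_n^2/\tau_l^2\}$ if $m>n$. In every case it is at most

$$\kappa_{n-m}:=2\min\{1,\ 16M^24^{-|n-m|}\},\qquad\text{and}\qquad\sum_{j\in\mathbb Z}\kappa_j=O(\ln M).$$

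Put $\beta_n=2^{n/2}\|q_n\|_V$, so that $\sum_n\beta_n^2\le2\sum_i\tau_iu_i^2$. Then

$$\sum_n|q_n^\top\Gamma z_n|\le144\sum_{n,m}\kappa_{n-m}\beta_n\beta_m\le O(\ln M)\sum_i\tau_iu_i^2.$$

By (10), the first sum in (13) integrates to $O(d\ln M)$.

**Step 5: distant ages.** Fix a block $I=[\sigma_0,\sigma_1)$ of index $i$ and level $n$, and write $b=E_nx$. Since $\dot Y\succeq0$, we have $-\dot E_n\succeq bb^\top$. Thus, for every $\sigma'\in I$,

$$\int_{\sigma'}^{\sigma_1}bb^\top d\sigma\preceq E_n(\sigma')\preceq V(\sigma')^{-1}. \tag{14}$$

On $I$, write $\Gamma$ as $\Gamma(\sigma_0)$ plus its later jumps. We treat these two parts separately.

For the initial part, monotonicity and (9) give $\xi_i^\top\Gamma(\sigma_0)\xi_i\le36\tau_i\le72\tau_I$ throughout $I$. At $\sigma_0$,

$$\operatorname{tr}(\Gamma E_n)\le36\sum_l\frac{\tau_l}{1+\tau_l^2/h_n^2}\le18dh_n\le\frac{18d\tau_I}M.$$

By Cauchy–Schwarz, (12) and (14),

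$$\Big|\int_Iu_i\,\xi_i^\top\Gamma(\sigma_0)b\,d\sigma\Big|\le(144\varepsilon^2\tau_I)^{1/2}\Big(\frac{18d\tau_I}M\Big)^{1/2}\le51\,\varepsilon\tau_I\sqrt{d/M}.$$

By (12), the sum over all blocks and indices is $O(d\varepsilon^{-1}\sqrt{d/M})=O(d)$.

Now consider a jump $N=\Gamma_t-\Gamma_{t-1}$ at $\sigma'\in I$, where $V(\sigma')^{-1}=P_t$. After $\sigma'$ we have $\xi_i\xi_i^\top\preceq V^{-1}\preceq P_t$. Using Cauchy–Schwarz, (12) and (14) again,

$$\Big|\int_{\sigma'}^{\sigma_1}u_i\,\xi_i^\top Nb\,d\sigma\Big|\le\sqrt2\,\varepsilon\operatorname{tr}(P_tN).$$

Each jump lies in at most one block per index. The jumps therefore contribute at most $2\sqrt2\,\varepsilon d\,\Lambda\le\Lambda/2$ to the integral of (13).

Substituting these bounds into (11) gives $\Lambda\le\Lambda/2+O(d\ln(2d))$. Since $\Lambda$ is finite, the lemma follows. ∎

## Appendix F: Proof of Theorem 3

*The multipliers.* The constraints $\Gamma_t\preceq R_t$ are strictly feasible. To see this, take $\Gamma=0$, $\mu_1=1$, and $p_1=\dots=p_T$ with second moment $P_1^{-1}$. Lagrange duality under Slater's condition thus provides $D_t\succeq0$, scaled as in Algorithm 1, such that

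$$\sum_t\operatorname{tr}\big(P_t(\Gamma_t-\Gamma_{t-1})\big)+\frac12\sum_t\operatorname{tr}\big(D_t(R_t-\Gamma_t)\big)\le\Lambda^*$$

for every $R\in\mathcal R$ and every nondecreasing $\Gamma$ with $\Gamma_0=0$. Letting one increment of $\Gamma$ grow without bound, and separately taking $\Gamma=0$, we obtain

$$\sum_{s\ge t}D_s\succeq2P_t,\qquad\sum_t\operatorname{tr}(D_tR_t)\le2\Lambda^*\quad\text{for all }R\in\mathcal R. \tag{15}$$

In particular, $S_t\succ0$ for $t\le T$. The matrix

$$H_t:=S_{t+1}+D_t=S_t+K_tK_t^\top$$

is therefore invertible, and the algorithm is well defined.

*The released corrections.* For the analysis, extend the update to $t=T$ using $\nu_T$ from Lemma 2, so that $\delta_{T+1}=0$. Put $z_t=H_t^{-1}(\delta_t+K_t\nu_t)$ and $z_0=0$. Then

$$\delta_{t+1}=S_{t+1}z_t,\qquad\delta_t+K_t\nu_t-\delta_{t+1}=D_tz_t. \tag{16}$$

By (8),

$$z_t^\top D_tz_t+z_t^\top S_{t+1}z_t\le z_{t-1}^\top S_tz_{t-1}+\|\nu_t\|^2.$$

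Summing gives $\sum_tz_t^\top D_tz_t\le\|\omega\|^2$. By (4) and (16), the error of the LKF is

$$\theta_t-\hat\theta_t=J_t\sum_{s\ge t}D_sz_s+n_t.$$

*An arbitrary target.* By scaling, assume $\psi^*(L)\le1$. Take vectors $f_t$ with $\sum_t\|f_t\|^2=1$, and set

$$p_t=\sum_{s\le t}J_s^\top L_s^\top f_s,\qquad\mu_t=\sum_{s\le t}\|f_s\|^2.$$

By Cauchy–Schwarz and (5), these satisfy (6), so $(p_tp_t^\top)_t\in\mathcal R$. Using (15),

$$\sum_tf_t^\top L_tJ_t\sum_{s\ge t}D_sz_s=\sum_sp_s^\top D_sz_s\le\Big(\sum_sp_s^\top D_sp_s\Big)^{1/2}\Big(\sum_sz_s^\top D_sz_s\Big)^{1/2}\le\sqrt{2\Lambda^*}\,\|\omega\|.$$

Maximize over $f$ and add the bound on $n_t$ from (5). This yields $\psi(\hat\theta,L)\le(1+\sqrt{2\Lambda^*})\,\psi^*(L)$, and Lemma 4 completes the proof. ∎
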